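\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\qed{ \rule{.08in}{.08in}}

\title{\LARGE \bf On a Cubic Lyapunov Function for the\\ Modified DeGroot-Friedkin Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the convergence theorem of Xu, Liu, and Ba\c{s}ar for the one-step Modified DeGroot-Friedkin model. The theorem concerns $n\geq 3$ individuals with an irreducible, doubly stochastic interaction matrix. It states that all self-confidence levels tend to $\frac1n$ from every initial state in the simplex other than a vertex. We show that the polynomial $\sum_i(3x_i^2-2x_i^3)$ strictly decreases at every update that changes the state. This takes one scalar identity and the convexity of the square, and the theorem follows in a few lines. There is no need to show that the state becomes positive, to follow extreme entries through the network, or to compare states several updates apart. With weights, the same polynomial also proves the known convergence result for irreducible stochastic matrices with zero diagonal whose graph is not a star.
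\end{abstract}

\section{Introduction}

Models of opinion dynamics describe how the members of a social network revise their views in response to one another. In the classical models of DeGroot \cite{DeGroot}, Friedkin and Johnsen \cite{FJ}, and Hegselmann and Krause \cite{HK}, a revised opinion is a weighted average of earlier ones. The DeGroot-Friedkin model of Jia et al.\ \cite{JMFB} lets the weights themselves evolve by reflected appraisal \cite{Friedkin}: the influence an individual had on one issue becomes her self-confidence on the next.

The work that motivates this paper is that of Xu, Liu, and Ba\c{s}ar \cite{XLB}. In their Modified DeGroot-Friedkin model, self-confidence is revised after a single round of discussion. Their main result \cite[Theorem 3]{XLB} says that, for $n\geq3$ and an irreducible, doubly stochastic interaction matrix with zero diagonal, every trajectory in the simplex that does not start at a vertex converges to the uniform vector. The proof follows the largest self-confidence level and has three stages. It shows that the state becomes positive in finite time, that the largest entry never increases, and that this entry strictly decreases within $n-1$ updates. The last stage is a case analysis of how the maximal entries are placed in the network.

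Later works have sought stronger or broader conclusions. In \cite{Xia}, an explicit exponential rate is obtained for suitable time-varying doubly stochastic matrices. In \cite{JFB}, where the model was proposed independently as the single-timescale model, general stochastic matrices are treated, including reducible ones. A continuous-time version with interpersonal weights at most $\frac12$ is analyzed in \cite{Chen}. The work of \cite{Ask} develops an $\ell_1$ contraction theory for a family of such models. Its basic criterion is nonnegativity of the Jacobian, which fails for the present model wherever an entry of the state exceeds $\frac12$.

In this paper, we replace all three stages of \cite{XLB} by one lemma: the function
\begin{equation}\label{V}
V(x)=\sum_{i=1}^n\left(3x_i^2-2x_i^3\right)
\end{equation}
strictly decreases in a single update from every non-equilibrium point of the simplex, boundary included. The lemma uses neither the connectivity of the network nor the ordering of the entries. Connectivity is needed only to list the equilibria. None of the convergence results above is used. Our step-by-step comparison is with \cite{XLB}; the works \cite{Xia,JFB} are quoted for their statements only.

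To our knowledge, (\ref{V}) has not been used for this model before, but the ideas around it are classical. Sums of primitives of the nonlinearity, here $6(t-t^2)$, are the Lyapunov functions of Persidskii type \cite{KB}. The fact that a Markov step does not increase a convex divergence is the $H$-theorem of \cite{Morimoto}, of which we need the quadratic case. The passage to the limit is LaSalle's argument \cite{LaSalle}. We prove what we use of each.

Section \ref{sec_model} recalls the model, and Section \ref{sec_doubly} contains the whole proof of the theorem of \cite{XLB}. Section \ref{sec_general} applies the same function to matrices that are not doubly stochastic. Section \ref{sec_example} works out an example, and Section \ref{sec_conclusion} concludes.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Vectors are columns, a prime denotes the transpose, and $\|\cdot\|$ is the Euclidean norm. The all-ones vector is $\mathbf{1}$, and $e_1,\dots,e_n$ are the standard basis vectors. Inequalities between vectors are entrywise, and $x^2=(x_1^2,\dots,x_n^2)'$. The simplex is $\Delta=\{x\in\mathbb{R}^n \mid x\geq0,\ \mathbf{1}'x=1\}$, with vertices $e_1,\dots,e_n$. A nonnegative matrix $C=[c_{ij}]$ is stochastic if $C\mathbf{1}=\mathbf{1}$, and doubly stochastic if also $C'\mathbf{1}=\mathbf{1}$. Its graph $\mathbb{G}$ has an edge $(i,j)$ when $c_{ij}>0$, and $C$ is irreducible if $\mathbb{G}$ is strongly connected.

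\section{The Modified DeGroot-Friedkin Model}\label{sec_model}

Consider $n$ individuals who discuss issues $s=0,1,2,\dots$ in turn. On issue $s$, individual $i$ gives weight $x_i(s)$, her self-confidence, to her own opinion. She divides the remaining weight $1-x_i(s)$ in the proportions $c_{ij}$, where the relative interaction matrix $C$ is stochastic. Opinions are thus averaged by the matrix $W(x(s))$, where
\[
W(x)=\text{diag}(x)+(I-\text{diag}(x))C .
\]
In \cite{JMFB}, $x(s+1)$ is the normalized dominant left eigenvector of $W(x(s))$. The modified model of \cite{XLB} sets $x(s+1)=W(x(s))'x(s)$ instead. That is, $x(0)\in\Delta$ and
\begin{equation}\label{model}
x(s+1)=F(x(s)),\quad F(x)=x^2+C'(x-x^2).
\end{equation}
For $x\in\Delta$ we have $x-x^2\geq0$, so $F(x)\geq x^2\geq 0$. Also $\mathbf{1}'F(x)=\mathbf{1}'x$, since $\mathbf{1}'C'=\mathbf{1}'$. Hence $F$ is a continuous map of $\Delta$ into itself. An equilibrium is a point $x\in\Delta$ with $F(x)=x$.

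The model is usually stated with $c_{ii}=0$ for all $i$. We will not need this assumption until Section \ref{sec_general}.

\section{Equilibria and Stability for Doubly Stochastic $C$}\label{sec_doubly}

We begin with the equilibria, which were found in \cite[Theorem 2]{XLB}. The reduction to a linear equation is the one used there, and looking at the smallest entry shortens the rest.

\begin{theorem}\label{thm_eq}
\emph{\textbf{(Equilibria)} Suppose that $n\geq3$ and that $C$ is doubly stochastic and irreducible. Then, the equilibria of (\ref{model}) are exactly $e_1,\dots,e_n$ and $x^*=\frac1n\mathbf{1}$.}
\end{theorem}

\begin{proof}
A point $x\in\Delta$ is an equilibrium if and only if $v=x-x^2$ satisfies $C'v=v$. The listed points pass this test, since for them $v$ is a multiple of $\mathbf{1}$.

Conversely, let $C'v=v$. Each $v_i$ is a weighted average of the $v_j$ with $c_{ji}>0$, so if $v_i$ is maximal, then so are these $v_j$. By irreducibility, all entries of $v$ are equal. With $m=\min_j x_j$, this reads $(x_i-m)(1-m-x_i)=0$ for all $i$. If $x\neq x^*$, some $x_i$ therefore equals $1-m$. The other $n-1\geq2$ entries are each at least $m$ and sum to $m$. Hence $m=0$ and $x=e_i$.
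\end{proof}

The next theorem is the main result of \cite{XLB}.

\begin{theorem}\label{thm_main}
\emph{\textbf{(Asymptotic stability)} Suppose that $n\geq3$ and that $C$ is doubly stochastic and irreducible. Then, every trajectory of (\ref{model}) with $x(0)\in\Delta\setminus\{e_1,\dots,e_n\}$ converges to $x^*=\frac1n\mathbf{1}$. Moreover, $x^*$ is Lyapunov stable in $\Delta$.}
\end{theorem}

Its proof needs only the following lemma about the function $V$ in (\ref{V}).

\begin{lemma}\label{lemma_V}
\emph{Suppose that $C$ is doubly stochastic. Then, $V(F(x))<V(x)$ for every $x\in\Delta$ with $F(x)\neq x$.}
\end{lemma}

\begin{proof}
Let $y=F(x)$ and $v=x-x^2$, so that $y-x^2=C'v$. Since the square is convex and the columns and rows of $C$ sum to one,
\begin{equation}\label{jensen}
\|y-x^2\|^2\leq\sum_{i,j}c_{ji}v_j^2=\|x-x^2\|^2 .
\end{equation}
For real $a$ and $b$, we have
\begin{align*}
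(a-a^2)^2-(b-a^2)^2&=a^2-b^2-2a^3+2a^2b,\\
(2a+b)(a-b)^2&=2a^3+b^3-3a^2b.
\end{align*}
Three times the first line plus twice the second equals $(3a^2-2a^3)-(3b^2-2b^3)$. Taking $a=x_i$, $b=y_i$ and summing over $i$ gives
\begin{equation}\label{identity}
\begin{split}
V(x)-V(y)={}&3\left(\|x-x^2\|^2-\|y-x^2\|^2\right)\\
&+2\sum_{i=1}^n(2x_i+y_i)(x_i-y_i)^2 .
\end{split}
\end{equation}
The first term is nonnegative by (\ref{jensen}). The second is positive, because $x,y\geq0$ and $x\neq y$.
\end{proof}

We can now prove the theorem.

\begin{proof}
\emph{(Theorem \ref{thm_main})}
On $\Delta$, we have $3x_i^2-2x_i^3=x_i^3+3x_i^2\sum_{j\neq i}x_j$. Expanding $(\sum_i x_i)^3=1$ thus gives
\begin{equation}\label{bound}
V(x)=1-6\sum_{i<j<k}x_ix_jx_k\leq1,
\end{equation}
with equality at the vertices.

We may assume $x(0)\neq x^*$, so $x(0)$ is not an equilibrium. By Lemma \ref{lemma_V}, $V(x(s))$ is non-increasing, and its limit $\ell$ satisfies $\ell<V(x(0))\leq1$. Let $z$ be any accumulation point of the trajectory. By continuity, $V(z)=\ell=V(F(z))$, so $z$ is an equilibrium by Lemma \ref{lemma_V}. It is not a vertex, since $\ell<1$. Thus $z=x^*$ by Theorem \ref{thm_eq}. As $\Delta$ is compact, $x(s)\to x^*$.

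For stability, note that we have just shown $V(x^*)<V(x)$ for all $x\in\Delta\setminus\{x^*\}$. By compactness, every neighborhood of $x^*$ contains a set $\{x\in\Delta\mid V(x)<V(x^*)+\delta\}$ with $\delta>0$. This set is a neighborhood of $x^*$ in $\Delta$, and $F$ maps it into itself.
\end{proof}

\textbf{Remark:} By (\ref{bound}), $1-V(x)$ is the probability that three individuals, drawn independently with probabilities $x_1,\dots,x_n$, are all different. Lemma \ref{lemma_V} says that this probability rises whenever the state moves. This also explains the hypothesis $n\geq3$. For $n=2$ the probability is always zero, so every state is an equilibrium.
\hfill$\qed$

\textbf{Remark:} The convergence in Theorem \ref{thm_main} is exponential, with a constant depending on $x(0)$. Indeed, the Jacobian of $F$ at $x^*$ is $\frac2nI+(1-\frac2n)C'$, which is doubly stochastic and irreducible with positive diagonal. By the Perron-Frobenius theorem \cite{HJ}, its restriction to $\{v\mid\mathbf{1}'v=0\}$ has spectral radius less than one. Hence $x^*$ is locally exponentially stable in $\Delta$.
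\hfill$\qed$

\section{Equilibria and Convergence for Stochastic $C$}\label{sec_general}

It was conjectured in \cite{XLB} that convergence to a unique interior equilibrium persists when $C$ is not doubly stochastic. It was also observed there that the largest entry may then increase, so that the original proof does not carry over. Stars, in which every edge joins one center node to another node, must be excluded, since they have no interior equilibrium \cite[Theorem 3.1]{JFB}. For the remaining graphs the result, with an exponential rate, is \cite[Theorem 3.2]{JFB}. We show that the convergence statement follows from a weighted form of Lemma \ref{lemma_V}.

We use two textbook facts about an irreducible stochastic matrix $C$ \cite{HJ,Norris}. First, the solutions of $C'v=v$ are the multiples of one vector $\pi\in\Delta$, and $\pi>0$. Second, for each $k\in[n]$, the mean times $h_j$ that the Markov chain $C$ takes to reach $k$ from $j$ are finite and satisfy
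\begin{equation}\label{hitting}
h_k=0,\qquad h_j=1+(Ch)_j\geq1\quad\text{for } j\neq k.
\end{equation}

\begin{theorem}\label{thm_general}
\emph{Suppose that $n\geq3$, that $C$ is stochastic and irreducible with zero diagonal, and that $\mathbb{G}$ is not a star. Then, (\ref{model}) has exactly one equilibrium $x^*$ other than $e_1,\dots,e_n$. It satisfies $x^*>0$, and $x(s)\to x^*$ for every $x(0)\in\Delta\setminus\{e_1,\dots,e_n\}$.}
\end{theorem}

\begin{proof}
\emph{(i) At most one equilibrium is not a vertex.} The equilibria are the points of $\Delta$ with $x-x^2=\alpha\pi$ for some $\alpha\geq0$. If $\alpha=0$, then $x$ is a vertex, and otherwise $x>0$. Let $x$ and $y$ be positive equilibria, with constants $\alpha$ and $\beta$. In the manner of \cite{JMFB}, consider the ratios $r_j=y_j/x_j$. For every $i$,
\[
\frac{\beta}{\alpha}=\frac{y_i(1-y_i)}{x_i(1-x_i)}
=r_i\,\frac{\sum_{j\neq i}r_jx_j}{\sum_{j\neq i}x_j}.
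\]
Choose $p\neq q$ with $r_p$ largest and $r_q$ smallest. Taking $i=p$ gives $\beta/\alpha\geq r_pr_q$, and taking $i=q$ gives $\beta/\alpha\leq r_pr_q$. Both are thus equalities, which forces $r_q=r_j=r_p$ for any third index $j$. All ratios are then equal, and $x=y$.

\emph{(ii) Every trajectory converges to an equilibrium.} By the Cauchy-Schwarz inequality and $\sum_jc_{ji}\pi_j=\pi_i$,
\[
\sum_i\frac{(C'v)_i^2}{\pi_i}\leq\sum_{i,j}c_{ji}\frac{v_j^2}{\pi_j}=\sum_j\frac{v_j^2}{\pi_j}.
\]
Use this in place of (\ref{jensen}), and give the $i$th term of each sum in (\ref{identity}) the weight $1/\pi_i$. It follows that
\[
V_\pi(x)=\sum_{i=1}^n\frac{3x_i^2-2x_i^3}{\pi_i}
\]
satisfies $V_\pi(F(x))<V_\pi(x)$ whenever $x\in\Delta$ and $F(x)\neq x$. As before, every accumulation point of a trajectory is an equilibrium. So the distance from $x(s)$ to the set of equilibria tends to zero, and $x(s+1)-x(s)\to0$ by continuity of $F$. That set is finite by \emph{(i)}. Hence the equilibrium nearest to $x(s)$ is eventually constant, and $x(s)$ converges to it.

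\emph{(iii) If $x(0)\neq e_k$, the limit is not $e_k$.} We have $\pi_k=\sum_{j\neq k}\pi_jc_{jk}\leq1-\pi_k$. Equality would mean $c_{jk}=1$ for all $j\neq k$, making $\mathbb{G}$ a star. Hence $\rho=(1-\pi_k)/\pi_k>1$. Take $h$ as in (\ref{hitting}). The entries of $Ch-h$ with $j\neq k$ equal $-1$, and $\pi'(Ch-h)=0$, so its $k$th entry is $\rho$. Therefore, for $x\in\Delta$,
\begin{equation*}
\begin{split}
h'F(x)-h'x&=\rho\,x_k(1-x_k)-\sum_{j\neq k}x_j(1-x_j)\\
&\geq(1-x_k)(\rho\,x_k-1).
\end{split}
\end{equation*}
If $x(s)\to e_k$, then $h'x(s)$ is eventually non-decreasing and tends to $h_k=0$. But $x_j(0)>0$ for some $j\neq k$, and $x_j(s+1)\geq x_j(s)^2$, so $h'x(s)>0$ for all $s$. This is a contradiction.

By \emph{(ii)} and \emph{(iii)}, a trajectory that does not start at a vertex converges to an equilibrium that is not a vertex. Such an equilibrium therefore exists, and by \emph{(i)} it is unique and positive.
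\end{proof}

\section{A Numerical Example}\label{sec_example}

The directed ring shows why $V$ leads to a shorter proof than the extreme entries do. Here $c_{i,i+1}=1$, with indices taken modulo $n$, and
\[
x_i(s+1)=x_i(s)^2+x_{i-1}(s)-x_{i-1}(s)^2 .
\]
For $n=5$, one trajectory begins as follows, in exact arithmetic.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c}
$s$ & $x(s)'$ & max & min & $V$\\ \hline
$0$ & $\frac12(1,1,0,0,0)$ & $\frac12$ & $0$ & $1$\\
$1$ & $\frac14(1,2,1,0,0)$ & $\frac12$ & $0$ & $\frac{13}{16}$\\
$2$ & $\frac1{16}(1,7,5,3,0)$ & $\frac7{16}$ & $0$ & $\frac{95}{128}$
\end{tabular}
\end{center}

The first update changes neither the maximum nor the minimum. Such a delay can be long. If $x(0)=(a,\dots,a,b)'$, then $x_{n-1}(s)=a$ for all $s\leq n-2$. So the maximum, when $a>b$, or the minimum, when $a<b$, makes no progress for $n-2$ updates. An argument based on these quantities has to account for this delay, whereas $V$ registers every change of state at once.

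\section{Conclusions}\label{sec_conclusion}

We have derived the convergence theorem of \cite{XLB}, for $n\geq3$ and irreducible doubly stochastic $C$, from the single identity (\ref{identity}). The same identity with weights covers irreducible stochastic matrices with zero diagonal whose graph is not a star. Our argument is specific to one round of discussion per issue. It would be interesting to know whether the variant with $T>1$ rounds, also proposed in \cite{XLB}, has an equally simple Lyapunov function.

\end{document}
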